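# Entropic rigidity: dimension-free linearity of codes under regular priors

Claude

*Autonomous unpublished manuscript*

A small information potential has been proposed to force a representation to be nearly linear in its hidden causes. This work proves a global form of that principle for codes with as many units as causes. Suppose that the prior has a spectral gap and a surprisal with bounded Hessian. The normalised Jacobian of any Sobolev map then lies within mean-square distance $C\kappa\Phi_0$ of a single orthogonal matrix. Here $\Phi_0$ is the zero-noise information potential, $\kappa$ is a condition number of the prior, and $C$ is independent of dimension. The map need not be invertible, orientation-preserving or Lipschitz, and $\Phi_0$ need not be small. The linear dependence on $\kappa$ is optimal. The bound persists under weak Gaussian noise, up to a necessary correction that vanishes for Gaussian priors. For state-dependent noise with uniformly bounded-below Fisher information, the two conditional potentials control nonlinearity in the small-noise limit.

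## Introduction

Preserving information does not make a code linear, because every invertible distortion of the hidden causes preserves it equally well [1]. Isomura [2] proposed that the missing constraint is the information potential $\Phi$, the deficit in Stam's entropy–Fisher inequality [3]. For hidden states $s$ and a representation $x$, the claim is that the code departs from a scaled rotation by an amount of order $\sqrt{\Phi[s|x]+\Phi[x|s]}$. The supporting argument is a leading-order expansion for locally invertible maps, on connected regions of typical states. It leaves open whether one rotation serves for the whole distribution, and how the error depends on noise and dimension.

Dimension is the main concern. The potential adds over independent copies, so a large network should be judged by its potential per unit. A bound whose constant grows with the number of units gives no guarantee at a fixed potential per unit.

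The closest earlier result is the geometric rigidity theorem of Friesecke, James and Müller [4]. It bounds the distance of a Jacobian from one rotation by its distance from the set of rotations, with a constant depending on the domain and its dimension. Buchholz and Schölkopf [5] used it to make the identifiability of isometric mixtures [6] robust, and their bounds inherit that dependence. Weighted Korn inequalities treat infinitesimal deformations, with optimal constant 4 for Gaussian weights [7]. Hermite expansions yield approximate linear recovery for Gaussian causes (see [8] and references therein). Stability of nearly compatible encoders and decoders has been shown on finite spaces, under a condition that excludes nearly deterministic codes [9].

The present work gives a nonlinear rigidity estimate for non-Gaussian priors whose constant does not grow with dimension or as the noise vanishes. The proof uses entropy and optimal transport in place of elliptic regularity. Counterexamples show which qualifications the principle needs.

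## Results

### Information potential of a deterministic code

Let $s,x\in\mathbb R^N$, and let $s$ have prior $p_0=e^{-V}$. Expectation is written $\langle\cdot\rangle$, and $|\cdot|$ is the Euclidean or Frobenius norm. Variances of vectors and matrices are summed over entries. The letters $C$ and $c$ denote positive universal constants. With entropy $H$ and Fisher information $J[s|x]=\langle|\nabla_s\log p(s|x)|^2\rangle$, the conditional potential of [2] is

$$\Phi[s|x]=H[s|x]+\frac N2\log\frac{J[s|x]}{2\pi eN}\ge0. \tag{1}$$

A *code* is a non-constant, weakly differentiable map $f:\mathbb R^N\to\mathbb R^N$ with $f,\nabla f\in L^2(p_0)$. Its gain $a>0$ is defined by $a^2=\langle|\nabla f|^2\rangle/N$. Let $x=f(s)+\sigma\xi$, with $\xi$ an independent standard Gaussian. Then $J[s|x]=J[s]+Na^2/\sigma^2$, so

$$\Phi[s|x]=H[s]-H[x]+\frac N2\log\Big(a^2+\frac{\sigma^2J[s]}N\Big). \tag{2}$$

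Setting $\sigma=0$ defines the zero-noise potential

$$\Phi_0[f]=H[s]-H[f(s)]+N\log a, \tag{3}$$

which is $+\infty$ if $f(s)$ has no density. When finite, it has the mechanical form (see **SI.5**)

$$\Phi_0[f]=\min_{a'>0}\langle W(\nabla f/a')\rangle+\Delta,\qquad W(F)=\tfrac12(|F|^2-N)-\log|\det F|. \tag{4}$$

The energy $W\ge0$ vanishes exactly on the orthogonal group $O(N)$. The term $\Delta\ge0$ is the entropy of the choice among preimages, and vanishes for injective codes.

### Rigidity without dependence on dimension

Two conditions are placed on the prior.

**(P1)** It has a spectral gap: $\operatorname{Var}[h(s)]\le C_P\langle|\nabla h|^2\rangle$ for all $h$.

**(P2)** $V$ is finite, $J[s]<\infty$, and $V+\beta|s|^2/2$ is convex for some $\beta>0$.

The condition number is $\kappa=1+\beta C_P$. The roughness $\omega$ is the infimum of $\langle|\nabla V-\nabla U|^2\rangle$ over $C^2$ functions $U$ with $-\beta I\preceq\nabla^2U\preceq\beta I$. The prior is called *$\beta$-smooth* if $V$ is itself such a function. Given (P1), this implies (P2) and $\omega=0$.

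**Theorem 1.** *Under (P1) and (P2), every code $f$ admits $R\in O(N)$ such that*

$$\big\langle|\nabla f/a-R|^2\big\rangle\le C\kappa\Big(\Phi_0[f]+\frac\omega\beta\Big). \tag{5}$$

*In particular, the bound is $C\kappa\Phi_0[f]$ for a $\beta$-smooth prior.*

By (P1), $\operatorname{Var}[f(s)/a-Rs]$ is at most $C_P$ times the same bound. The proof is given in **SI.1–SI.4**. Three consequences follow.

First, for independent, identically distributed sources, $\kappa$ does not depend on $N$. Logistic sources have $\kappa=3$, so the squared error per unit is at most $C\Phi_0/N$. Laplace sources are not smooth, but their squared error per unit is at most $C\sqrt{\Phi_0/N}$. For any source law satisfying (P1) and (P2), this error tends to zero with $\Phi_0/N$, uniformly in $N$ (see **SI.4**).

Second, Theorem 1 gives a dimension-free Friesecke–James–Müller inequality for non-collapsing injective maps. Suppose that the prior is $\beta$-smooth, $f$ is injective, and all singular values of $\nabla f$ are at least $1/2$. Then (see **SI.5**)

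$$\min_{R\in O(N)}\langle|\nabla f-R|^2\rangle\le C\kappa\,\big\langle\operatorname{dist}^2(\nabla f,O(N))\big\rangle. \tag{6}$$

Third, suppose that observations $o=m(s)$ arise from a smooth isometric embedding and are encoded by $g$, so that $f=g\circ m$. The objective $H[g(o)]-N\log a$ depends only on the data and the encoder, because $a$ is the gain of $g$ along the data manifold. Its maximum is $H[s]$. For a $\beta$-smooth prior, any encoder within $N\delta$ nats of this maximum recovers $s$ up to a similarity, with squared error at most $C\kappa C_P\delta$ per coordinate.

The mechanism is visible in one identity. Write $f(s)=s+u(s)$, and let $D$ denote relative entropy. For a smooth prior, integration by parts gives

$$\langle W(\nabla f)\rangle+\Delta=\tfrac12\langle|\nabla u|^2\rangle-\langle V(s+u)-V(s)-\nabla V\cdot u\rangle+D\big(f(s)\,\|\,p_0\big). \tag{7}$$

Such identities are familiar for optimal transport maps [10], whereas here $f$ is arbitrary. Conditioning on a noisy observation of $s$, as in stochastic localisation [11], makes the Hessian of the surprisal nearly scalar. The first two terms then control the nonlinear part of $u$. After a rotation, the linear part of $f$ is itself an optimal transport map, so the last term controls it. The spectral gap finally forces the local rotations to agree.

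### Rigidity at finite noise

For additive Gaussian noise, $\Phi[x|s]=0$, and $\Phi[s|x]$ is the deficit in the trace form of Efroimovich's entropic Cramér–Rao inequality [12]. Let $\sigma_s^2=N/J[s|x]$ denote the effective posterior variance.

**Theorem 2.** *Let the prior be $\beta$-smooth and satisfy (P1), and let $x=f(s)+\sigma\xi$ for a code $f$. If $\beta\sigma_s^2\le c$, there is $R\in O(N)$ such that*

$$\Big\langle\Big|\frac{\sigma_s}{\sigma}\nabla f-R\big(I-\sigma_s^2\langle\nabla^2V\rangle\big)^{1/2}\Big|^2\Big\rangle\le C\kappa\Big(\Phi[s|x]+\sigma_s^4\operatorname{Var}[\nabla^2V]\Big). \tag{8}$$

The last term vanishes for every Gaussian prior. In general it cannot be removed. For a logistic prior, one Langevin step $x=s-\frac{\sigma^2}2\nabla V(s)+\sigma\xi$ has $\Phi[s|x]=O(N\sigma^6)$, while its Jacobian has variance $\frac14\sigma^4\operatorname{Var}[\nabla^2V]$ (see **SI.6**).

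### Bidirectional potentials and state-dependent noise

Now let $x=f(s)+\sigma\zeta$, where $\zeta$ may be non-Gaussian and may depend on $s$. Assume that $(s,\zeta)$ has a density with finite second moments and finite Fisher information. Let $\mathcal J(s)$ be the Fisher matrix of $p(\zeta|s)$ with respect to $\zeta$. Suppose that, for some $K\ge1$ and almost every $s$,

$$\mathcal J(s)\succeq\frac{J[\zeta|s]}{KN}\,I. \tag{9}$$

By the Cramér–Rao inequality, this holds if the noise covariance never exceeds $K$ times its effective value $(N/J[\zeta|s])I$.

**Theorem 3.** *Let the prior be $\beta$-smooth and satisfy (P1). Fix a code $f$ and a noise law as above. There is $R\in O(N)$ such that*

$$\big\langle|\nabla f/a-R|^2\big\rangle\le C\kappa K\,\liminf_{\sigma\to0}\big(\Phi[s|x]+\Phi[x|s]\big). \tag{10}$$

This is the square-root law proposed in [2], in global and dimension-free form (see **SI.5**). Without a restriction such as (9), it fails. Amplified noise in a thin layer can hide a jump in the code while both potentials tend to zero (see **SI.6**).

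### Optimal constants and limits of rigidity

**Proposition 4.** *Let the prior be Gaussian in dimension $N\ge2$, with ratio $k$ between its largest and smallest covariance eigenvalues. The best constant $C_*$ in*

$$\operatorname{Var}[\nabla f/a]\le C_*\,\Phi_0[f] \tag{11}$$

*satisfies $2(k+1)\le C_*\le4k$.*

For these priors $\kappa=k+1$, so the linear dependence on $\kappa$ in (5) is optimal. For an isotropic Gaussian, $C_*=4$, the same value as in the linearised theory [7].

Log-concavity cannot replace smoothness. There are log-concave priors in the plane whose covariances converge to a non-degenerate limit while $C_*\to\infty$ (see **SI.6**). This contrasts with the spectral gap, which for log-concave laws is determined by the covariance up to a universal factor [13].

## Discussion

For a smooth prior with a spectral gap, the zero-noise potential per unit bounds the nonlinearity per unit at every network size. Neither invertibility nor a consistent orientation has to be assumed, because entropy already charges for folding.

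Several restrictions remain. The representation and the causes must have the same dimension, and recovery is only up to a similarity. Theorem 3 concerns the small-noise limit; a finite-noise bound is proved here only for additive Gaussian noise. Inequality (6) does not subsume the theorem of [4], which allows collapsing maps and uniform weights. Uniform priors have infinite Fisher information, and whether dimension-free rigidity holds on the cube is not settled here.

# Supplementary Information

## SI.1 Functional inequalities

This section collects the known tools used below. Write $\|u\|=\langle|u|^2\rangle^{1/2}$. Let $d_W$ be the quadratic Wasserstein distance and $J(\nu\|\rho)=\langle|\nabla\log(\nu/\rho)|^2\rangle_\nu$. Inside $D$ and $d_W$, a random variable stands for its law.

Stam's inequality [3] states that, for every density with finite second moment and every $\tau>0$,

$$H+\frac\tau2J-\frac N2\log(2\pi e\tau)-\frac N2\ge0. \tag{12}$$

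The minimum of the left side over $\tau$ is $\Phi$. The entropy power inequality [3] states that $e^{2H/N}$ is superadditive under sums of independent vectors.

Call a density $\rho$ *$\alpha$-convex* if $-\log\rho-\alpha|s|^2/2$ is convex, where $\alpha>0$. Such a density has Poincaré constant at most $1/\alpha$, and satisfies [14,15]

$$\frac\alpha2\,d_W^2(\nu,\rho)\le D(\nu\|\rho)\le\frac1{2\alpha}J(\nu\|\rho). \tag{13}$$

If also $-\nabla^2\log\rho\preceq\alpha'I$, its covariance lies between $I/\alpha'$ and $I/\alpha$, by the Cramér–Rao and Poincaré inequalities.

Gradients of convex functions are optimal transport maps [16]. Hence $d_W(Sz,z)=\|Sz-z\|$ for every symmetric $S\succeq0$ and every square-integrable $z$.

**Lemma 5** (after [17]). *Under a positive $\alpha$-convex density, every $u$ with $u,\nabla u\in L^2$ satisfies*

$$\alpha\operatorname{Var}[u]\le|\langle\nabla u\rangle|^2+\tfrac12\operatorname{Var}[\nabla u]. \tag{14}$$

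*Proof.* By approximation, it suffices to treat a smooth surprisal and a scalar $u\in C_c^\infty$. Let $\mathcal L$ be the Langevin generator. For $\varphi\in C_c^\infty$, the Bochner and Poincaré inequalities give

$$\|\mathcal L\varphi\|^2\ge\|\nabla^2\varphi\|^2+\alpha\|\nabla\varphi\|^2\ge2\alpha\operatorname{Var}[\nabla\varphi]+\alpha|\langle\nabla\varphi\rangle|^2.$$

Since $-\langle u\mathcal L\varphi\rangle=\langle\nabla u\cdot\nabla\varphi\rangle$, completing squares yields

$$-2\langle u\mathcal L\varphi\rangle-\|\mathcal L\varphi\|^2\le\frac{\operatorname{Var}[\nabla u]}{2\alpha}+\frac{|\langle\nabla u\rangle|^2}\alpha.$$

The functions $\mathcal L\varphi$ are dense in the centred subspace of $L^2$ [17]. The supremum of the left side is therefore $\operatorname{Var}[u]$. ∎

**Lemma 6** (compare [18]). *Let $s$ have Poincaré constant $C_P$, and let $y=s+t^{-1/2}\xi'$ with $\xi'$ an independent standard Gaussian. Then*

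$$\operatorname{Var}[h(s)]\le(1+tC_P)\,\langle\operatorname{Var}[h(s)|y]\rangle, \tag{15}$$

*and the same holds with $s$ and $y$ exchanged.*

*Proof.* For bounded scalar $h$, put $\bar h(s)=\langle h(y)|s\rangle$. Then $\nabla\bar h=\sqrt t\,\operatorname{Cov}[h(y),\xi'|s]$, so Bessel's inequality gives $|\nabla\bar h|^2\le t\operatorname{Var}[h(y)|s]$. Hence $\operatorname{Var}[\bar h]\le tC_P(\operatorname{Var}[h(y)]-\operatorname{Var}[\bar h])$. On centred functions, conditional expectation thus has squared norm at most $tC_P/(1+tC_P)$. So does its adjoint, which proves both statements. ∎

## SI.2 Localisation of the information potential

Theorems 1 and 2 are both deduced from the following statement, in which $\eta=1/500$.

**Proposition 7.** *Assume (P1) and (P2), and let $x=f(s)+\sigma\xi$ with $\sigma>0$. Let $U$ be $C^2$ with $-\beta I\preceq\nabla^2U\preceq\beta I$. Put $M=\langle\nabla^2U\rangle$, $\chi=\operatorname{Var}[\nabla^2U]$ and $\omega_U=\|\nabla V-\nabla U\|^2$. If $\beta\sigma_s^2\le\eta^2$, then*

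$$\min_{R\in O(N)}\Big\|\frac{\sigma_s}\sigma\nabla f-R(I-\sigma_s^2M)^{1/2}\Big\|^2\le C\kappa\Big(\Phi[s|x]+\frac{\omega_U}\beta+\sigma_s^4\chi\Big). \tag{16}$$

Every term is invariant under separate rescalings of $s$ and $x$. Take therefore $\sigma=\sigma_s=1$, so that

$$J[s]+\|\nabla f\|^2=N,\qquad \Phi[s|x]=H[s|x]-H[\xi].$$

Set $t=\beta/\eta\le\eta$ and $A=(I-M)^{1/2}$. For a prior $\rho$ and a map $g$, define, with $s\sim\rho$,

$$E_\rho(g)=H[s]-H[g(s)+\xi]+\frac N2\log(1+t)+\frac{J[s]+\|\nabla g\|^2}{2(1+t)}-\frac N2. \tag{17}$$

This is the average of the left side of (12) over the posteriors of $s$ given $g(s)+\xi$, with $\tau=1/(1+t)$. Hence $E_\rho(g)\ge0$.

Let $y=s+t^{-1/2}\xi'$ with independent noise, and let $\rho_y\propto e^{-V-t|s-y|^2/2}$ be the law of $s$ given $y$. The Fisher information of $\rho_y$ has mean $J[s]+Nt$. The last two terms of (17) therefore cancel on average, leaving

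$$\langle E_{\rho_y}(f)\rangle=\Phi[s|x]-I[s;y|x]+\frac N2\log(1+t).$$

Apply the entropy power inequality at fixed $x$, and then Jensen's inequality to the convex function $r\mapsto\log(1+te^r)$. This gives $I[s;y|x]\ge\frac N2\log(1+te^{2\Phi[s|x]/N})$. Since $\Phi[s|x]\ge0$,

$$\langle E_{\rho_y}(f)\rangle\le\Phi[s|x]. \tag{18}$$

## SI.3 Local rigidity

This section works with $\rho=\rho_y$ for a fixed $y$, and all expectations refer to $s\sim\rho$. Put

$$\varepsilon=\|\nabla V-\nabla U\|^2/t,\qquad \chi_y=\|\nabla^2U-M\|^2.$$

For almost every $y$, these quantities are finite and $f,\nabla f\in L^2(\rho)$. The aim is to prove

$$\min_{R\in O(N)}\|\nabla f-RA\|^2\le C\big(E_\rho(f)+\varepsilon+\chi_y\big). \tag{19}$$

**(1) Choice of frame.** The functional $E_\rho$ is unchanged by translations of $s$ and by Euclidean isometries of the output. Using a polar decomposition of $\langle\nabla f\rangle A^{-1}$, assume therefore that

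$$\langle s\rangle=\langle f\rangle=0,\qquad\langle\nabla f\rangle=SA,\qquad S=S^{\mathrm T}\succeq0.$$

Write $u=f-As=(S-I)As+w$, so that $\langle w\rangle=0$ and $\langle\nabla w\rangle=0$. Set $q=\|\nabla u\|$ and $b=\|\nabla w\|$. Then $q^2=|(S-I)A|^2+b^2$. Because $\rho$ is $(1-\eta)t$-convex, Lemma 5 gives

$$(1-\eta)t\|u\|^2\le q^2-\tfrac12b^2,\qquad t\|w\|^2\le b^2. \tag{20}$$

**(2) A smooth reference output.** Let $z=As+\xi$, so that $f(s)+\xi=z+u$. Let $\tilde\rho\propto e^{-U-t|s-y|^2/2}$, and let $e^{-G}$ be the density that $z$ would have under the prior $\tilde\rho$. With $\tilde m(z)$ and $\tilde\Sigma(z)$ the corresponding posterior mean and covariance,

$$\nabla G(z)=z-A\tilde m(z),\qquad\nabla^2G(z)=I-A\tilde\Sigma(z)A.$$

That posterior has surprisal Hessian $(1+t)I+\nabla^2U-M$. The eigenvalues of $\tilde\Sigma$ thus lie between $(1+t+2\beta)^{-1}$ and $(1+t-2\beta)^{-1}$, while those of $A^2$ lie in $[1-\beta,1+\beta]$. Consequently,

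$$\tfrac t2I\preceq\nabla^2G\preceq(1+3\eta)tI. \tag{21}$$

By data processing and (13), $D(z\|e^{-G})\le D(\rho\|\tilde\rho)\le\varepsilon$.

**(3) Expansion of the entropy.** Put $D_*=D(z+u\|e^{-G})$. Taylor's formula and (21) give

$$\begin{aligned}H[z+u]-H[z]&=\langle G(z+u)-G(z)\rangle-D_*+D(z\|e^{-G})\\&\le\langle\nabla G(z)\cdot u\rangle+\tfrac12(1+3\eta)t\|u\|^2-D_*+\varepsilon.\end{aligned}$$

Since $E_\rho$ is non-negative at the linear map $s\mapsto As$, subtracting that value yields

$$E_\rho(f)\ge\frac{q^2+2\langle\nabla\cdot(Au)\rangle}{2(1+t)}-\big(H[z+u]-H[z]\big).$$

Define the first-order term $\Lambda$ and the total error $Z$ by

$$\Lambda=\frac{\langle\nabla\cdot(Au)\rangle}{1+t}-\langle\nabla G(z)\cdot u\rangle,\qquad Z=E_\rho(f)+\varepsilon+|\Lambda|.$$

Using $t\le\eta$ and (20), the two inequalities combine into

$$Z\ge\tfrac12\big(q^2-t\|u\|^2\big)+D_*-3\eta q^2. \tag{22}$$

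**(4) The first-order term.** Let $m(z)$ be the posterior mean under $\rho$. The gradient of the posterior surprisal equals $(1+t)s+(\nabla V-Ms)$, up to a term independent of $s$, and has conditional mean zero. Integration by parts at fixed $z$ gives

$$\langle\nabla\cdot(Au)\rangle=(1+t)\langle(s-m)\cdot Au\rangle+\big\langle\operatorname{tr}\operatorname{Cov}[\nabla V-Ms,\,Au\,|\,z]\big\rangle.$$

Because $\xi$ is independent of $u$, also $\langle\nabla G(z)\cdot u\rangle=\langle(s-\tilde m)\cdot Au\rangle$. Hence

$$\Lambda=\frac{\langle\operatorname{tr}\operatorname{Cov}[\nabla V-Ms,\,Au\,|\,z]\rangle}{1+t}-\langle(m-\tilde m)\cdot Au\rangle.$$

Both posteriors are 1-convex, as $1+t-2\beta\ge1$. Splitting $\nabla V-Ms=(\nabla V-\nabla U)+(\nabla U-Ms)$ and applying the Poincaré inequality gives

$$\langle\operatorname{Var}[\nabla V-Ms|z]\rangle\le2t\varepsilon+2\chi_y,\qquad\langle\operatorname{Var}[Au|z]\rangle\le(1+\beta)q^2.$$

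By (13), $|m-\tilde m|^2$ is at most the relative Fisher information of the two posteriors, whose mean is $t\varepsilon$. The Cauchy–Schwarz inequality and (20) now give

$$|\Lambda|\le3(\varepsilon+\chi_y)^{1/2}q. \tag{23}$$

**(5) The nonlinear part.** By (20), $t\|u\|^2\le q^2-b^2/2+2\eta q^2$. Substitution into (22) yields

$$b^2+4D_*\le4Z+16\eta q^2. \tag{24}$$

**(6) The linear part.** Put $v=w-(S-I)\xi$, so that $z+u=Sz+v$. Since $|S-I|^2\le2q^2$, inequality (20) gives $t\|v\|^2\le b^2+2\eta q^2$. The map $z\mapsto Sz$ is an optimal transport, so

$$\|u\|\le d_W(Sz,z)+\|v\|\le d_W(z+u,z)+2\|v\|.$$

Comparing both $z+u$ and $z$ with $e^{-G}$ through (13) and (21) gives

$$d_W(z+u,z)\le2t^{-1/2}\big(\sqrt{D_*}+\sqrt\varepsilon\big).$$

Together with (24) and $\varepsilon\le Z$, this implies

$$t\|u\|^2\le12\big(D_*+\varepsilon+b^2+2\eta q^2\big)\le60Z+216\eta q^2.$$

Returning to (22) gives $q^2\le62Z+222\eta q^2$, and hence $q^2\le112Z$. By (23) and Young's inequality, the contribution of $|\Lambda|$ can be absorbed. This proves (19).

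## SI.4 From local to global rigidity

Let $\Theta=\Phi[s|x]+\omega_U/\beta+\chi$. Averaging (19) over $y$ and using (18) gives

$$\langle\operatorname{Var}[\nabla f|y]\rangle\le C\Theta,\qquad\big\langle\operatorname{dist}^2(\nabla f,O(N)A)\big\rangle\le C\Theta.$$

Since $1+tC_P\le500\kappa$, Lemma 6 turns the first bound into $\operatorname{Var}[\nabla f]\le C\kappa\Theta$. The second bound and the triangle inequality then give $\operatorname{dist}^2(\langle\nabla f\rangle,O(N)A)\le C\kappa\Theta$. Adding these two estimates proves Proposition 7.

Theorem 2 is the case $U=V$, with $c=\eta^2$.

For Theorem 1, let $\sigma\to0$ in (16) with $f$ and $U$ fixed. Then $\sigma_s\to0$ and $\sigma_s/\sigma\to1/a$. Independent noise cannot lower entropy, so (2) gives $\limsup\Phi[s|x]\le\Phi_0[f]$. Taking the infimum over $U$ proves (5). ∎

For independent, identically distributed sources, $C_P$ equals its one-dimensional value. Choose $U=\sum_iU_1(s_i)$, with $U_1'\in C_c^\infty$ approximating the derivative of the one-dimensional surprisal in mean square. This shows that $\omega/N\to0$ as $\beta\to\infty$, uniformly in $N$. The uniform convergence stated in the Results follows from (5).

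For the Laplace density $e^{-|r|}/2$, one has $C_P=4$. The choice $U_1'(r)=\tanh(\beta r)$ gives $\omega\le N/\beta$. For $\beta\ge1$, the bound in (5) is thus at most $C(\beta\Phi_0+N/\beta)$. Optimising gives $C\sqrt{N\Phi_0}$ when $\Phi_0\le N$. For larger $\Phi_0$, the left side of (5) is at most $4N$ in any case.

## SI.5 Elastic form and bidirectional rigidity

Write $F=\nabla f$. The area formula holds for weakly differentiable maps after a null set is removed from the domain [19]. It shows that $f(s)$ has a density exactly when $\det F\ne0$ almost everywhere, and that this density is

$$\nu(x)=\sum_{f(s)=x}\frac{p_0(s)}{|\det F(s)|}.$$

Hence, when $\Phi_0<\infty$,

$$\Delta:=H[s]+\langle\log|\det F|\rangle-H[f(s)]=\Big\langle\log\frac{\nu(f)\,|\det F|}{p_0}\Big\rangle\ge0,$$

with equality for injective $f$. Equation (4) follows, with the minimum at $a'=a$.

If the singular values $\lambda_i$ of $F$ are at least $1/2$, then

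$$W(F)=\sum_i\Big(\tfrac12(\lambda_i-1)^2+\lambda_i-1-\log\lambda_i\Big)\le\tfrac32\operatorname{dist}^2(F,O(N)).$$

Moreover, $\|F-F/a\|^2=N(a-1)^2\le\langle\operatorname{dist}^2(F,O(N))\rangle$. Thus (4) and (5) imply (6).

Theorem 3 rests on a matrix inequality. If $\mathcal J\succeq I/K$ with $K\ge1$, and $B=\mathcal J^{1/2}$, then

$$W(F)\le2K\big(W(BF)+W(B)\big). \tag{25}$$

To prove it, set $\lambda=2K$ and $L=(\lambda\mathcal J-I)/(\lambda-1)\succ0$. All terms containing $F$ cancel in the combination

$$W(F)+(\lambda-1)W(L^{1/2}F)-\lambda W(BF)=\tfrac12\sum_i\psi(j_i),$$

where $j_i$ are the eigenvalues of $\mathcal J$ and

$$\psi(j)=\lambda\log j-(\lambda-1)\log\frac{\lambda j-1}{\lambda-1}.$$

Now $\psi(1)=0$ and $\psi'(j)=\lambda(1-1/j)/(\lambda j-1)$, with $\lambda j-1\ge1$ for $j\ge1/K$. Therefore $\psi(j)\le\lambda(j-1-\log j)$. Since $W\ge0$, (25) follows.

*Proof of Theorem 3.* Rescale $\zeta$ so that $\langle\operatorname{tr}\mathcal J\rangle=N$, and put $B=\mathcal J(s)^{1/2}$. Applying (12) to $B\zeta$ at fixed $s$, with $\tau=1$, gives

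$$\Phi[x|s]=H[\zeta|s]-\frac N2\log2\pi e\ge-\langle\log\det B\rangle=\langle W(B)\rangle.$$

Let $\pi$ be the density of $(s,\zeta)$. Then $\nabla_s\log p(s,x)=\nabla_s\log\pi-\sigma^{-1}F^{\mathrm T}\nabla_\zeta\log\pi$, so $\sigma^2J[s|x]\to\|BF\|^2$. This limit is positive. If it is infinite, so is $\Phi[s|x]$, and there is nothing to prove. Otherwise, rescale $f$ so that the limit equals $N$. Both rescalings only change the units of $x$ and the parametrisation of $\sigma$.

As $\sigma\to0$, $x\to f(s)$ in mean square. Lower semicontinuity of relative entropy with respect to a Gaussian gives $\limsup H[x]\le H[f(s)]$. The identity

$$\Phi[s|x]=\Phi[x|s]+H[s]-H[x]+\frac N2\log\frac{\sigma^2J[s|x]}N$$

then shows that the right side of (10) is infinite if $\Phi_0$ is. If $\Phi_0$ is finite, it gives

$$\liminf_{\sigma\to0}\Phi[s|x]\ge-\langle\log|\det BF|\rangle+\Delta=\langle W(BF)\rangle+\Delta.$$

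By (4) and (25),

$$\Phi_0[f]\le\langle W(F)\rangle+\Delta\le2K\liminf_{\sigma\to0}\big(\Phi[s|x]+\Phi[x|s]\big).$$

Theorem 1 completes the proof. ∎

## SI.6 Gaussian constants and counterexamples

**(1) Upper bound in Proposition 4.** Choose units in which $a=1$ and the smallest covariance eigenvalue is 1, and assume $\Phi_0<\infty$. Write $s=y+\xi'$, where $y$ is an independent Gaussian with Poincaré constant $k-1$. Data processing, the Gaussian maximum-entropy bound and Lemma 5 give, in turn,

$$\Phi_0\ge H[s|y]-H[f(s)|y]\ge\tfrac12\big(\|\nabla f\|^2-\langle\operatorname{Var}[f|y]\rangle\big)\ge\tfrac14\langle\operatorname{Var}[\nabla f|y]\rangle.$$

Lemma 6 then yields $\operatorname{Var}[\nabla f]\le4k\Phi_0$.

**(2) Lower bound in Proposition 4.** For $u\in C_c^\infty$ and small $\delta$, the map $f=s+\delta u$ is a diffeomorphism. Let $e(u)$ be the symmetric part of $\nabla u$. By (4), $\Phi_0\le\delta^2\|e(u)\|^2+O(\delta^3)$, while $a\to1$. Hence, for any prior of finite entropy,

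$$C_*\ge\frac{\operatorname{Var}[\nabla u]}{\|e(u)\|^2}. \tag{26}$$

For Gaussian priors, this extends to polynomial $u$ by approximation. Let $s_1$ and $s_2$ be centred principal coordinates with variances $k$ and 1. Take

$$u=\Big(-s_1s_2,\ \frac{k+1}{2k}s_1^2,\ 0,\dots,0\Big).$$

Then $\|e(u)\|^2=1+1/(2k)$ and $\operatorname{Var}[\nabla u]=2k+3+1/k$. Their ratio is $2(k+1)$. ∎

**(3) Log-concave priors.** Let $p_0\propto e^{-s_1}$ on the triangle $0\le s_1\le T$, $|s_2|\le1-s_1/T$. Its covariance tends to $\operatorname{diag}(1,1/3)$ as $T\to\infty$. Let $\varphi$ be a fixed smooth bump translated to $[T-2,T-1]$, and let $m_T$ be the mass of that strip.

Take $u=(-s_2\varphi'(s_1),\varphi(s_1))$ on a neighbourhood of the triangle. Then $e(u)=\operatorname{diag}(-s_2\varphi'',0)$, and $|s_2|\le2/T$ on the strip. Thus $\|e(u)\|^2\le Cm_T/T^2$, whereas $\operatorname{Var}[\nabla u]\ge cm_T$. By (26), $C_*\ge cT^2$.

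**(4) A Langevin step.** The left side of (12) equals $\frac\tau2J(p\|\gamma)-D(p\|\gamma)$ for any Gaussian $\gamma$ with covariance $\tau I$. Hence, for every function $g$,

$$\Phi[s|x]\le\frac{\sigma^2}2\Big\|\nabla_s\log p(s,x)+\frac{s-g(x)}{\sigma^2}\Big\|^2. \tag{27}$$

Take $N=1$, a logistic prior, Gaussian noise, and $g=f$ with $f(s)=s-\frac{\sigma^2}2V'(s)$. The expression inside the norm becomes

$$\tfrac12\big(V'(x)-V'(s)-\sigma V''(s)\xi\big).$$

Its $L^2$ norm is $O(\sigma^2)$, because $V'$, $V''$ and $V'''$ are bounded. Therefore $\Phi[s|x]=O(\sigma^6)$, while $\operatorname{Var}[f']=\frac14\sigma^4\operatorname{Var}[V'']$ and $\sigma_s/\sigma\to1$. Independent copies multiply both the potential and the variance by $N$. The last term of (8) is thus needed at its stated order.

**(5) A jump hidden by noise.** Let $N=1$ with a standard Gaussian prior. Let $\varphi\ge0$ be a smooth bump of integral 1, and set

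$$f(s)=s+\int_{-\infty}^{s/\delta}\varphi(r)\,dr,\qquad\zeta=f'(s)\,\xi.$$

Since $f'\ge1$,

$$\Phi[x|s]=\langle\log f'\rangle+\tfrac12\log\langle(f')^{-2}\rangle\le\langle\log f'\rangle=O\big(\delta\log(1/\delta)\big).$$

For fixed $\delta$, one has $\sigma\,\partial_s\log p=\xi+O(\sigma)$ and $(s-f^{-1}(x))/\sigma=-\xi+O(\sigma)$ in $L^2$. Hence (27) with $g=f^{-1}$ gives $\Phi[s|x]\to0$ as $\sigma\to0$.

Both limiting potentials therefore vanish as $\delta\to0$. Yet $f$ converges in mean square to the non-affine map $s+\mathbf 1_{\{s>0\}}$, and $\operatorname{Var}[f'/a]\to1$. The constant in (10) cannot be independent of $K$.
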